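# The optimal risk of averaging estimators for kernel regressions

Claude

*Autonomous unpublished manuscript*

**Highlights**

- For Gaussian kernels and a smooth design, we bound the optimal risk of an average of local constant and local linear estimators from above and below, function by function.
- Signed weights reach the minimax exponents of additive, projection pursuit and ridge-mixture models, and a penalized cross-validation rule finds such weights.
- For a uniform design and a compactly supported regression function, nonnegative weights gain at most a constant factor over bandwidth selection.

**Abstract.** How much can be gained by averaging kernel regressions? We study affine combinations of any number of Gaussian local constant and local linear estimators, with bandwidth matrices in a wide range and polynomially bounded weights. The dimension is fixed, and the design density is smooth and positive near the estimation region. Up to factors $n^{\varepsilon}$ and a localization of the regression function, the optimal risk is that of the best projection onto a star-shaped set of Fourier frequencies. The lower bound holds for every bounded regression function. The upper bound holds whenever this benchmark decays at a polynomial rate determined by the bandwidth range, and penalized cross-validation attains it. Averaging therefore removes the curse of dimensionality from the rate exponent in additive and projection pursuit models with dependent regressors.

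*JEL classification:* C14, C51, C52

*Keywords:* Cross-validation; Curse of dimensionality; Local constant estimator; Local linear estimator; Model averaging

## 1. Introduction

Most optimality results for model averaging show that estimated weights do as well as the best fixed weights. They leave open how good the best weights are. For nested least squares models, Peng and Yang (2022) show that averaging can improve on selection by a constant factor. Cui and Yang (2026) give conditions under which non-nested least squares averaging changes the order of the risk. For kernel regressions, Seifert and Gasser (2000) combine the local constant and local linear estimators, and Henderson and Parmeter (2016) average over kernels, orders and bandwidth selectors. Liu (2018) permits distinct bandwidths and negative weights, and finds the optimal weighted integrated mean squared error (WIMSE) for two estimators with one regressor.

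We take up the same problem for any number of estimators and any fixed number of regressors. We assume a Gaussian kernel, a smooth positive design density and polynomially bounded weights. Our main result bounds the optimal WIMSE on both sides, up to factors $n^\varepsilon$, by an explicit functional of the localized regression function. This functional is the risk of the best Fourier projection onto a star-shaped set. The upper bound requires it to decay polynomially, and is attained by a cross-validation rule that knows nothing about the structure of the regression function.

The gain can be large. Under a uniform design in dimension $d$, the best nonnegative weights estimate the indicator of a cube no faster than $n^{-1/(d+1)}$, while signed weights achieve $n^{-1/2+o(1)}$. The lower bound shows where the gain stops: for the indicator of a ball, signed weights also give $n^{-1/(d+1)+o(1)}$.

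Signed combinations of bandwidths have long been used to reduce bias (Schucany and Sommers, 1977) and to exploit mixed smoothness (Smolyak, 1963). Rigollet and Tsybakov (2007) and Chernova et al. (2020) study data-driven averages of kernel density estimators. Conn and Li (2019) show that a single bandwidth matrix adapts to one low-dimensional index. Closest to our upper bound are Candès (2003) and Goldenshluger and Lepski (2009). They adapt to ridge and additive index structure in the white noise model, using ridgelets and purpose-built kernels, respectively. Our candidates are ordinary ratio estimators with one positive kernel, so the weights must also cancel the effect of an unknown dependent design. We know of no earlier lower bound that applies to all such averages at each individual regression function.

## 2. Model and estimation

The observations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, are independent and identically distributed, with

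$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i\mid x_i)=0,\qquad \sigma^2(x)=\mathrm E(e_i^2\mid x_i=x).$$

Let $k$ be the standard normal density on $\mathbb R^d$. For a positive definite matrix $H$, put $v_H=(\det H)^{-1/2}$ and $K_H(u)=v_Hk(H^{-1/2}u)$. Fix $\eta\in(0,1/2)$. The admissible bandwidth matrices are

$$\mathcal H_n=\{H:\ \|H\|\le(\log n)^{-2},\ v_H\le n^{1-\eta}\}.$$

Set $z(t)=1$ for the local constant estimator and $z(t)=(1,t')'$ for the local linear estimator. Write $t_i=H^{-1/2}(x_i-x)$, and let $\iota_l$ be the $l$th unit vector. Both estimators have the form

$$\hat m(x)=\iota_1'\hat T(x)^{-1}\frac{v_H}{n}\sum_{i=1}^nk(t_i)z(t_i)y_i,\qquad \hat T(x)=\frac{v_H}{n}\sum_{i=1}^nk(t_i)z(t_i)z(t_i)'. \tag{1}$$

To keep unconditional moments finite, we set $\hat m(x)=0$ when the smallest eigenvalue of $\hat T(x)$ is below $1/n$.

Fix $A\ge1$. An averaging estimator is

$$\hat m_\lambda(x)=\sum_{j=1}^M\lambda_j\hat m_j(x),\qquad \sum_j\lambda_j=1,\qquad \sum_j|\lambda_j|\le n^A, \tag{2}$$

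where $M=M(\lambda)$ is arbitrary and each $\hat m_j$ is of either type, with its own $H_j\in\mathcal H_n$. The symbol $\lambda$ stands for the whole list of weights, types and bandwidths. Let $\Lambda_n$ be the set of nonrandom lists, and $\Lambda_n^+$ the subset with nonnegative weights. The risk is

$$\mathrm{WIMSE}(\lambda)=\mathrm E\int(\hat m_\lambda(x)-m(x))^2w(x)\,dx .$$

## 3. Asymptotic theory

Write $\mathcal Fh(\xi)=\int e^{-\mathrm i\xi'x}h(x)dx$, let $\mathbb B_r$ be the closed ball of radius $r$ about the origin, and let $|\Omega|$ denote Lebesgue measure. All proofs are in the appendix.

**Assumption 1.** For some $B<\infty$, $|m|\le B$ and $\mathrm E\{\exp(|e_i|/B)\mid x_i\}\le2$.

**Assumption 2.** On a bounded open set $U$, the regressor has a positive, infinitely differentiable density $f$, and $\sigma^2(x)\ge\sigma_0^2>0$.

**Assumption 3.** The function $w$ is continuous, nonnegative and not identically zero. Its support $\mathcal W$ is a compact subset of $U$.

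The components of $x_i$ may be dependent, and their law outside $U$ is unrestricted. No smoothness is imposed on $m$.

Fix two smooth cutoff functions with values in $[0,1]$. The inner cutoff $\chi_0$ has compact support in $\{w>0\}$. The outer cutoff $\chi_1$ has compact support in $U$ and equals one near $\mathcal W$. Constants $c,C$, and the meaning of "large $n$", may depend on $d,\eta,A,\varepsilon,B,\sigma_0,f,w$ and the cutoffs. They do not otherwise depend on $m$.

A *star set* is a nonempty compact $\Omega\subset\mathbb R^d$ such that $t\Omega\subset\Omega$ for $|t|\le1$. Put $V(\Omega)=|\Omega+\mathbb B_1|$ and define

$$\mathcal S_n(h)=\inf_{\Omega\text{ a star set}}\left\{\int_{\Omega^c}|\mathcal Fh(\xi)|^2d\xi+\frac{V(\Omega)}n\right\}. \tag{3}$$

The first term is the squared bias from discarding the frequencies outside $\Omega$. The second is the variance from estimating those inside, at unit resolution.

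**Theorem 1.** *Under Assumptions 1–3, the following hold for every $\varepsilon>0$ and all large $n$.*

*(a) If $\mathcal S_n(\chi_1m)\le n^{-2\eta}$, there is an average $\lambda\in\Lambda_n$ of local constant estimators, with $\max_j|\lambda_j|\le C$, such that*

$$\mathrm{WIMSE}(\lambda)+M(\lambda)/n\le Cn^{\varepsilon}\mathcal S_n(\chi_1m).$$

*(b) Every $\lambda\in\Lambda_n$ satisfies*

$$\mathrm{WIMSE}(\lambda)\ge cn^{-\varepsilon}\mathcal S_n(\chi_0m).$$

The two cutoffs account for the edge of the estimation region. Suppose that, within $U$, $m$ vanishes outside a compact subset of $\{w>0\}$. We can then choose $\chi_0m=\chi_1m$, and under the condition in (a),

$$\inf_{\lambda\in\Lambda_n}\mathrm{WIMSE}(\lambda)=n^{o(1)}\mathcal S_n(\chi_1m). \tag{4}$$

For small enough $\eta$, the condition in (a) holds whenever $\chi_1m$ has some positive Sobolev smoothness.

Formula (4) does not involve the design density. It also shows that neither local linear candidates nor large weights improve the exponent. When $d=1$, star sets are intervals, and (3) is the risk of the best spectral cutoff. When $d\ge2$, a star set may contain segments through the origin in many directions. A segment of length $R\ge1$ costs only $O(R/n)$, whereas a ball of radius $R$ costs order $R^d/n$.

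The next result shows that the negative weights allowed by Liu (2018) are essential.

**Theorem 2.** *Let Assumptions 1–3 hold with $f$ constant on $U$. Suppose that, within $U$, $m$ vanishes outside a fixed compact set $\mathcal C\subset\{w>0\}$. For large $n$ and every $\lambda\in\Lambda_n^+$, there is a single local constant estimator with $H\in\mathcal H_n$ whose WIMSE is at most $C\,\mathrm{WIMSE}(\lambda)$. The constant may also depend on $\mathcal C$.*

## 4. Bandwidths and weights selection

Suppose that there are $2n$ observations. Compute the estimators (1) from the first $n$, and let $\bar m_\lambda$ be $\hat m_\lambda$ clipped to $[-\log n,\log n]$. Let $\Gamma_n$ be the finite set of $\lambda\in\Lambda_n$ with $M(\lambda)\le n$ whose weights and bandwidth entries are integer multiples of $n^{-8}$. Choose $\hat\lambda\in\Gamma_n$ to minimize the penalized hold-out criterion

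$$\mathrm{CV}(\lambda)=\frac1n\sum_{i=n+1}^{2n}(y_i-\bar m_\lambda(x_i))^2w(x_i)+\frac{M(\lambda)(\log n)^4}{n}. \tag{5}$$

**Theorem 3.** *Under Assumptions 1–3, if $\mathcal S_n(\chi_1m)\le n^{-2\eta}$, then for every $\varepsilon>0$ and all large $n$,*

$$\mathrm E\int(\bar m_{\hat\lambda}-m)^2w\le Cn^\varepsilon\mathcal S_n(\chi_1m).$$

The procedure does not depend on $\varepsilon$, $B$, $f$ or the cutoffs. The penalty is a standard form of complexity regularization (Barron, 1991).

## 5. Examples

Let $\|h\|_\beta^2=\int(1+|t|)^{2\beta}|\mathcal Fh(t)|^2dt$ denote the squared Sobolev norm.

**Corollary 1.** *Let Assumptions 1–3 hold. In each case below, if $2\eta<\gamma$, the risk of $\bar m_{\hat\lambda}$ is $O(n^{-\gamma+\varepsilon})$ for every $\varepsilon>0$, uniformly over the class.*

*(a) Sums of index functions. On $U$, $m(x)=\sum_{r=1}^{r_0}h_r(\Theta_rx)$, where $r_0$ is fixed, $\Theta_r$ is $d_r\times d$ with orthonormal rows, $\beta_r>0$ and $\|h_r\|_{\beta_r}\le B$. Here $\gamma=\min_r2\beta_r/(2\beta_r+d_r)$.*

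*(b) Mixtures of ridge functions. On $U$, $m(x)=\int h_\omega(\theta_\omega'x)\,\mu(d\omega)$ for a probability measure $\mu$, where $|\theta_\omega|=1$, $\beta\ge1/2$ and $\int\|h_\omega\|_\beta\,\mu(d\omega)\le B$. Here*

$$\gamma=\frac{2\beta+d-1}{2\beta+2d-1}\ge\frac12 .$$

*(c) Mixed smoothness. For some $\beta>0$, $\int\prod_l(1+|\xi_l|)^{2\beta}|\mathcal F(\chi_1m)|^2d\xi\le B$. Here $\gamma=2\beta/(2\beta+1)$.*

Part (a) covers additive, interaction and projection pursuit models, with unknown directions, smoothness and number of terms. Part (b) allows infinitely many directions. With $\beta=1$ it covers the class $\int(1+|\xi|)|\mathcal Fm|\le C$ introduced for neural networks by Barron (1993). To see this, write $m$ as a mixture of cosines and cut each one off smoothly outside a bounded interval. The exponent obtained on this class is $(d+1)/(2d+1)$, which exceeds $1/2$ in every dimension.

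Under a uniform design and normal errors, no estimator has a better exponent over the classes (a) and (b). For (a), this is Stone's (1982) lower bound $n^{-2s/(2s+p)}$ for smoothness $s$ in $p$ variables. For (b), Fourier inversion in polar coordinates writes $m$ as a uniform mixture with $\mathcal Fh_\theta(t)=c|t|^{d-1}\mathcal Fm(t\theta)$. By the Cauchy–Schwarz inequality, the mixture condition holds on a Sobolev ball of order $s=\beta+(d-1)/2$, and $2s/(2s+d)=\gamma$.

**Corollary 2.** *Let Assumptions 1–3 hold with $f$ constant on $U$ and $2\eta<1/(d+1)$. Let $m$ be the indicator of a closed cube or ball contained in $\{w>0\}$.*

*(a) For the cube, $\inf_{\Lambda_n^+}\mathrm{WIMSE}\ge cn^{-1/(d+1)}$, while $\inf_{\Lambda_n}\mathrm{WIMSE}=n^{-1/2+o(1)}$. The constant may depend on the cube.*

*(b) For the ball, $\inf_{\Lambda_n}\mathrm{WIMSE}=n^{-1/(d+1)+o(1)}$.*

## 6. Conclusion

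With a Gaussian kernel and a smooth design, signed averaging turns ordinary kernel regressions into approximate projections onto arbitrary star sets of frequencies. Nonrandom global weights of polynomial size cannot achieve a better exponent. These results concern rates in a fixed dimension. The constants in Theorems 1 and 3 are large, and we make no claim that (5) can be minimized efficiently.

## Appendix. Proofs

### A.1. Preliminaries

Let $L=n^\kappa$, where $\kappa\in(0,1/4)$ is a small constant chosen in each proof. A quantity is *negligible* if it is uniformly $O(n^{-p})$ for every $p$. Put $f_*=\chi_1f$ and $g=\chi_1mf$, both extended by zero, and write $v_j=v_{H_j}$.

For a star set $\Omega$ and $s\ge1$,

$$\Omega+\mathbb B_s\subset s(\Omega+\mathbb B_1),\qquad V(\Omega)\ge c\Big(1+\max_{\xi\in\Omega}|\xi|\Big). \tag{A.1}$$

In particular, $\mathcal S_n\ge c/n$. For a fixed $\psi\in C_c^\infty$ and $\|h\|_{L^2}\le C$,

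$$\mathcal S_n(\psi h)\le CL^d\mathcal S_n(h). \tag{A.2}$$

Indeed, $\mathcal F\psi$ has negligible $L^1$ norm outside $\mathbb B_L$. By Young's inequality, the $L^2$ norm of $\mathcal F(\psi h)$ off $\Omega+\mathbb B_L$ is at most $C\|\mathcal Fh\|_{L^2(\Omega^c)}$ plus a negligible term. Now apply (A.1).

Since $|H^{-1/2}u|\ge|u|\log n$, Gaussian tails beyond any fixed distance are negligible. For $x\in\mathcal W$, we may therefore replace the law of $x_i$ by $f_*$ in all kernel expectations. Let

$$T(x)=\int k(t)z(t)z(t)'f_*(x+H^{1/2}t)\,dt=f(x)I+o(1).$$

The summands of $\hat T$ are $O(v_H/n)$, and so is their total variance. Bernstein's inequality shows that

$$\Pr\{\|\hat T(x)-T(x)\|>n^{-\eta/4}\}\ \text{ is negligible.} \tag{A.3}$$

For a local constant estimator, let $\hat g_H$ and $\hat f_H$ be its numerator and denominator. Put $g_H=K_H*g$ and $f_H=K_H*f_*$. On $\mathcal W$,

$$\hat m=\frac{g_H}{f_H}+\frac{\hat g_H-g_H}{f_H}-\frac{g_H(\hat f_H-f_H)}{f_H^2}+R_H,\qquad \mathrm ER_H^2\le C(v_H/n)^2. \tag{A.4}$$

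To verify this, note that $|R_H|\le C\{(\hat g_H-g_H)^2+(\hat f_H-f_H)^2\}$ off the event in (A.3). Both differences have fourth moment $O((v_H/n)^2)$. The exceptional event contributes a negligible amount because $|\hat m|\le Cn\sum_i|y_i|$.

### A.2. Construction of the weights

We attach to an average of local constant estimators the function

$$\varphi(Q)=\sum_j\lambda_j\exp(-\operatorname{tr}H_jQ)$$

on the cone of positive semidefinite matrices. Its values at $Q=\xi\xi'/2$ form the usual frequency response. Its values at matrices of higher rank will control the design density and the random denominators.

**Lemma 1.** *Let $\Omega$ be a star set with $V=V(\Omega)\le n$. For large $n$ there are weights and matrices such that:*

*(a) $\sum_j\lambda_j=1$, $|\lambda_j|\le C$, $n^{-3}I\le H_j\le L^{-1}I$ and $\sum_jv_j\le CL^{11d}V$;*

*(b) $|\varphi(Q)|\le C$ for all $Q\ge0$;*

*(c) $|\varphi(Q)-1|\le Cn^{-2}$ whenever $0\le Q\le\xi\xi'+I$ for some $\xi\in\Omega$.*

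The decomposition into radial tubes follows the idea behind ridgelets (Candès, 2003). The function $P$ below is the iterated twicing filter (Stuetzle and Mittal, 1979).

**Proof.** *Step 1: radial pieces.* Fix an integer $N$ with $L^{-N}\le n^{-2}$, and let

$$P(t)=1-(1-e^{-t})^N=\sum_{i=1}^Np_ie^{-it},\qquad p_i=(-1)^{i+1}\binom Ni .$$

On $[0,\infty)$ the function $P$ is decreasing, $0\le1-P(t)\le t^N$, and $0\le P(t)\le Ne^{-t}$. Put $\Pi_r(Q)=\prod_lP(L^{-r}Q_{ll})$ and

$$\Delta_{rl}(Q)=\{P(L^{-r-1}Q_{ll})-P(L^{-r}Q_{ll})\}\prod_{p<l}P(L^{-r-1}Q_{pp})\prod_{p>l}P(L^{-r}Q_{pp}).$$

Then $\Delta_{rl}\ge0$ and $\sum_l\Delta_{rl}=\Pi_{r+1}-\Pi_r$. The bounds on $P$ give $\Delta_{rl}(Q)\le CL^{-N}$ unless

$$Q_{ll}\ge L^{r-1}\quad\text{and}\quad\operatorname{tr}Q\le L^{r+2}. \tag{A.5}$$

Let $J\ge9$ be the smallest integer with $L^{J-1}\ge1+\max_\Omega|\xi|^2$. By (A.1), $L^J\le n^3$, so $J$ is bounded. For $Q$ as in (c), $1-\Pi_J(Q)\le dL^{-N}$.

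*Step 2: angular pieces.* Fix $8\le r<J$ and $l$. Let $\delta=L^{-r/2}$ and

$$\mathcal G=\{a\in\mathbb R^d:\ a_l=1,\ a_p\in\delta\mathbb Z\text{ for }p\ne l\}.$$

For any $a$ with $a_l=1$, put $D_a=\sum_{p\ne l}(\iota_p-a_p\iota_l)(\iota_p-a_p\iota_l)'$. If $Q_{ll}>0$, completing the square gives

$$\operatorname{tr}D_aQ=Q_{ll}|a-a^*|^2+s,\qquad a^*=\frac{Q\iota_l}{Q_{ll}},\qquad s=\sum_{p\ne l}\Big(Q_{pp}-\frac{Q_{pl}^2}{Q_{ll}}\Big)\ge0. \tag{A.6}$$

Set $b=L^{-6}\delta^2Q_{ll}$, and define

$$\tau(b)=\frac1\pi\Big\{\sum_{i=1}^N\frac{(1-e^{-b})^i}{i}\Big\}\sum_{\nu\in\mathbb Z,\ |\nu|\le L^4}e^{-b\nu^2},$$

$$\Psi_{rla}(Q)=\tau(b)^{d-1}\sum_{i=1}^Np_i\,i^{(d-1)/2}\exp(-iL^{-6}\operatorname{tr}D_aQ).$$

Uniformly in $t$, we have $\sum_{\nu\in\mathbb Z}e^{-b(\nu-t)^2}\le C(1+b^{-1/2})$. The expression in braces is at most $C\min(b,1)$. Hence $\tau(b)(1+b^{-1/2})\le C$, and (A.6) yields

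$$\sum_{a\in\mathcal G}|\Psi_{rla}(Q)|\le C\qquad\text{whenever }Q\ge0,\ Q_{ll}>0. \tag{A.7}$$

Under (A.5), $L^{-7}\le b\le L^{-4}$. Poisson summation gives, uniformly in $t$,

$$\sum_{\nu\in\mathbb Z}e^{-b(\nu-t)^2}=\sqrt{\pi/b}\,\{1+O(e^{-\pi^2/b})\}.$$

The terms with $|\nu-t|>L^4$ form a fraction $O(e^{-L/2})$ of this sum. The expression in braces in $\tau$ is a truncated logarithmic series and equals $b\{1+O(b^N)\}$. Thus $\tau(b)=\sqrt{b/\pi}\,\{1+O(L^{-N})\}$. Applying the Poisson formula with $ib$ in place of $b$, we obtain under (A.5)

$$\sum_{a\in\mathcal G}\Psi_{rla}=P(L^{-6}s)+O(L^{-N}),\qquad\sum_{|a-a^*|>L^4\delta}|\Psi_{rla}|=O(e^{-L/2}). \tag{A.8}$$

*Step 3: choice of directions.* Define

$$\mathcal G_{rl}=\{a\in\mathcal G:\ |a|\le L^2,\ L^{r/2-1}a\in\Omega+\mathbb B_{2L^3}\},$$

$$\varphi=\Pi_8+\sum_{r=8}^{J-1}\sum_{l=1}^d\Delta_{rl}\sum_{a\in\mathcal G_{rl}}\Psi_{rla}.$$

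Multiplying out gives a finite sum of the required form. Since $\Delta_{rl}=0$ when $Q_{ll}=0$, we have $\varphi(0)=1$, and (A.7) proves (b).

For (c), Step 1 and (A.7) reduce the problem to showing that $\sum_{\mathcal G_{rl}}\Psi_{rla}(Q)=1+O(L^{-N})$ when $Q\le\xi\xi'+I$ also satisfies (A.5). In that case $\xi_l^2\ge L^{r-1}-1\ge L^{r-2}$.

Let $\theta=\xi/|\xi|$. The quadratic form $Q$ is at most the identity on $\theta^\perp$, so $\sqrt{Q_{ll}}\le|\theta_l|\sqrt{\operatorname{tr}Q}+1$. Hence $a^\circ=\xi/\xi_l$ satisfies $|a^\circ|=1/|\theta_l|\le2L^{3/2}$. Because $D_{a^\circ}\xi=0$,

$$\operatorname{tr}D_{a^\circ}Q\le\operatorname{tr}D_{a^\circ}\le CL^3 .$$

By (A.6), $s\le CL^3$ and $|a^\circ-a^*|\le CL^2\delta$. The first bound gives $P(L^{-6}s)=1+O(L^{-N})$. The second shows that $|a-a^*|\le L^4\delta$ implies $|a-a^\circ|\le2L^4\delta\le2$. As $L^{r/2-1}a^\circ\in\Omega$, every such lattice point belongs to $\mathcal G_{rl}$. Now (A.8) proves (c).

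*Step 4: counting.* The points $L^{r/2-1}a$, $a\in\mathcal G_{rl}$, are the centers of nonoverlapping $(d-1)$-dimensional cubes of side $1/L$ in the hyperplane $\xi_l=L^{r/2-1}$. The star set $\Omega+\mathbb B_{3L^3}$ contains these cubes and the cones joining them to the origin. Each cone has volume $L^{r/2-d}/d$. By (A.1),

$$\#\mathcal G_{rl}\le CL^{4d-r/2}V.$$

Each product $\Delta_{rl}\Psi_{rla}$ expands into at most $CL^{4(d-1)}$ exponentials with bounded coefficients. Their matrices have the form

$$H=H^0+iL^{-6}D_a+t\,\iota_l\iota_l',\qquad L^{-r-1}I\le H^0\le NL^{-r}I,\quad 1\le i\le N,\quad 0\le t\le CL^{-6}.$$

Since $\|D_a\|\le d+L^4$, we get $n^{-3}I\le H\le L^{-1}I$. The quadratic form $D_a$ is the identity on $\iota_l^\perp$, so it has $d-1$ eigenvalues of at least one. Therefore $v_H\le L^{(r+1)/2+3(d-1)}$. Finally, $\Pi_8$ contributes $O(1)$ terms, each with $v_H\le L^{4d}$. Multiplying these bounds proves (a). ∎

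### A.3. Proof of Theorem 1(a)

Take $12d\kappa<\min(\varepsilon,\eta)$. By (A.2), $\mathcal S_n(g)\le CL^d\mathcal S_n(\chi_1m)$. Choose a star set $\Omega$ attaining $\mathcal S_n(g)$ within a factor two, and apply Lemma 1. Then

$$M\le\bar v:=\sum_jv_j\le CL^{12d}n\,\mathcal S_n(\chi_1m)=o(n^{1-\eta}), \tag{A.9}$$

so the resulting average of local constant estimators belongs to $\Lambda_n$.

*Denominators.* There are finitely many fixed matrices $0\le Z_\nu\le I$ and bounded functions $c_{p\nu}$ such that, on $\mathcal W$ and for $p=1,2$,

$$f_H(x)^{-p}=\sum_\nu c_{p\nu}(x)e^{-\operatorname{tr}HZ_\nu}+O(\|H\|^N),\qquad\sum_\nu c_{p\nu}(x)=f(x)^{-p}. \tag{A.10}$$

To prove this, expand $f_*$ by Taylor's theorem. Gaussian moments are polynomials in $H$, so $f_H$ is a polynomial in $H$ with bounded coefficients and constant term $f(x)$, up to $O(\|H\|^N)$. Choose a basis $E_i$ of the symmetric matrices with $0\le E_i\le I/N$. The functions $1-e^{-\operatorname{tr}HE_i}$ are analytic coordinates near $H=0$. Expanding $f_H^{-p}$ to degree $N-1$ in these coordinates and multiplying out gives (A.10). For our matrices its remainder is $O(n^{-2})$.

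*Bias.* Since $g/f=m$ on $\mathcal W$,

$$\sum_j\lambda_j\frac{g_{H_j}}{f_{H_j}}-m=\sum_\nu c_{1\nu}\Big\{\sum_j\lambda_je^{-\operatorname{tr}H_jZ_\nu}g_{H_j}-g\Big\}+O(n^{-1}).$$

The function in braces has Fourier transform $\{\varphi(\xi\xi'/2+Z_\nu)-1\}\mathcal Fg(\xi)$. By Lemma 1(b) and (c), the squared $L^2(\mathcal W)$ norm of the left side is at most $C\int_{\Omega^c}|\mathcal Fg|^2+Cn^{-2}$.

*Variance.* Up to a negligible term, the average of the linear terms in (A.4) has second moment at most $Cn^{-1}\int(W_1^2+W_2^2)\,du$, where

$$W_1(x,u)=\sum_j\lambda_j\frac{K_{H_j}(u)}{f_{H_j}(x)},\qquad W_2(x,u)=\sum_j\lambda_j\frac{K_{H_j}(u)g_{H_j}(x)}{f_{H_j}(x)^2}.$$

For every $Z\ge0$, Lemma 1(b) gives

$$\int|\varphi(\zeta\zeta'/2+Z)|^2d\zeta\le C\sum_j|\lambda_j|\int e^{-\zeta'H_j\zeta/2}d\zeta\le C\bar v. \tag{A.11}$$

Insert (A.10) into $W_1$ and $W_2$. The remainders have $L^2(du)$ norm $O(n^{-2}\sum_jv_j^{1/2})=O(n^{-1})$. Plancherel's identity in $u$ and (A.11) give $\int_{\mathcal W}\int W_1^2\le C\bar v$. For $W_2$, bound the functions $c_{2\nu}$ by a constant and apply Plancherel's identity in both variables:

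$$\int_{\mathcal W}\!\int W_2^2\le C+C\sum_\nu\iint\Big|\varphi\Big(\frac{\zeta\zeta'+\xi\xi'}2+Z_\nu\Big)\Big|^2|\mathcal Fg(\xi)|^2d\zeta\,d\xi\le C\bar v.$$

By Minkowski's inequality, the average of the remainders in (A.4) has second moment at most $C(\bar v/n)^2\le C\bar v/n$. Thus

$$\mathrm{WIMSE}(\lambda)\le C\int_{\Omega^c}|\mathcal Fg|^2+C\bar v/n.$$

The choice of $\Omega$ and (A.9) complete the proof. ∎

### A.4. The equivalent kernel of an arbitrary average

Weights as large as $n^A$ can magnify the remainder in (A.4), so the lower bound needs a finer expansion. We project onto a single observation, as in Hájek (1968).

**Lemma 2.** *To each estimator (1) there corresponds a function*

$$q(x,t)=\sum_{\alpha,s}c_{\alpha s}(x)t^\alpha k(t)^s,$$

*where $(\alpha,s)$ ranges over a fixed finite set of multi-indices and positive integers, with the following properties.*

*(a) The coefficients and their derivatives of each order are bounded on $\mathcal W$, uniformly in $n$ and $H\in\mathcal H_n$. The coefficients of $q(x,t)-k(t)/f(x)$ tend to zero uniformly. If $f$ is constant on $U$, then $q$ can be taken free of $x$.*

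*(b) For $\lambda\in\Lambda_n$, put $\rho=\mathrm{WIMSE}(\lambda)$ and*

$$\mathcal K(x,u)=\sum_j\lambda_jv_jq_j(x,H_j^{-1/2}u),\qquad\mathcal Ah(x)=\int\mathcal K(x,u)h(x+u)\,du.$$

*Then $\mathcal Af_*=1+O(1/n)$ on $\mathcal W$, $\rho\ge c/n$, and*

$$\int(\mathcal Ag-m)^2w+\frac1n\iint\mathcal K(x,u)^2w(x)\,du\,dx\le C\rho. \tag{A.12}$$

**Proof.** Write $\hat m(x)=\sum_i\omega_iy_i$, and condition on $x_1=x+H^{1/2}t$. Then

$$\hat T=(v_H/n)k(t)z(t)z(t)'+\hat T_{-1},$$

where $\hat T_{-1}$ is the contribution of the other observations. The first term is $O(n^{-\eta})$ uniformly in $t$, so (A.3) also holds conditionally. For a sufficiently large fixed integer $r_1$, the Neumann series gives

$$\hat T^{-1}=\sum_{r=0}^{r_1}(I-T^{-1}\hat T)^rT^{-1}+O(n^{-A-2})$$

off an event of negligible probability. On that event, both $\omega_1$ and the finite sum are bounded by a power of $n$. Thus $n\mathrm E(\omega_1\mid x_1)$ is obtained, with error $O(n^{-A-1})$, by replacing $\hat T^{-1}$ with the conditional expectation of the finite sum.

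That expectation is a polynomial in the entries of $(v_H/n)k(t)z(t)z(t)'$. Its coefficients are polynomials in the entries of $T^{-1}$ and the moments of $\hat T_{-1}$. Group equal observation indices in each moment. Up to a negligible error, the moment is then a polynomial, with bounded coefficients, in the quantities

$$(v_H/n)^{s-1}\int u^\alpha k(u)^sf_*(x+H^{1/2}u)\,du,\qquad s\ge1.$$

These quantities and $T^{-1}$ have bounded $x$-derivatives of every order on $\mathcal W$. We obtain a function $q$ of the stated form such that, uniformly in $t$,

$$n\mathrm E(\omega_1\mid x_1=x+H^{1/2}t)=v_Hq(x,t)+O(n^{-A-1}). \tag{A.13}$$

The terms involving the first summand of $\hat T$ have coefficients $O(n^{-\eta})$. The remaining term is $\iota_1'\{I+o(1)\}T^{-1}z(t)k(t)$. If $f$ is constant on $U$, replacing $f_*$ by that constant makes a negligible change. This proves (a).

Now let $\omega_i$ denote the observation weights of the average. By (A.13),

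$$n\mathrm E(\omega_1\mid x_1)=\mathcal K(x,x_1-x)+O(1/n).$$

Hence $\mathrm E\hat m_\lambda=\mathcal Ag+O(1/n)$ on $\mathcal W$. Each estimator reproduces constants except with negligible probability, so also $\mathcal Af_*=1+O(1/n)$. The Cauchy–Schwarz inequality then gives $\int\mathcal K(x,u)^2du\ge c$. Conditioning on the regressors and applying Jensen's inequality,

$$\operatorname{Var}\hat m_\lambda(x)\ge n\mathrm E\{\sigma^2(x_1)\omega_1^2\}\ge n\mathrm E\big[\sigma^2(x_1)\{\mathrm E(\omega_1\mid x_1)\}^2\big]\ge\frac cn\int\mathcal K(x,u)^2du.$$

The last step uses that $f\sigma^2$ is bounded below near $\mathcal W$ and that the tails of $\mathcal K$ are negligible. Integrating against $w$ gives $\rho\ge c/n$ and (A.12). ∎

### A.5. Proof of Theorem 1(b)

We first show that the frequencies passed by the average lie in a small star set. We then show that $m$ has little energy outside that set.

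Fix an integer $J\ge1/\kappa$. Choose $\psi_0,\dots,\psi_J\in C_c^\infty(\{w>0\})$ such that $\psi_0=1$ on the support of $\chi_0$, and $\psi_{r+1}=1$ near the support of $\psi_r$. Define

$$a(x,\xi)=\int\mathcal K(x,u)e^{\mathrm i\xi'u}du,\qquad\alpha(\xi)=\|\psi_Ja(\cdot,\xi)\|_{L^2},\qquad\mathcal E=\{\xi:\alpha(\xi)\ge L^{-d-1}\}.$$

By (A.12) and Plancherel's identity, $\int\alpha^2\le Cn\rho$.

*Step 1: covering $\mathcal E$.* Fix $\xi$ and consider the $L^2$-valued map

$$F(t,y)=\psi_Ja(\cdot,t\xi+y),\qquad|t-1|\le1/2,\quad|y|\le1.$$

It is a combination of Schwartz functions of $\zeta_j=H_j^{1/2}(t\xi+y)$, drawn from a fixed finite family, with total coefficient size at most $Cn^A$. Since $\|H_j\|\le1$ and $|H_j^{1/2}\xi|\le2(1+|\zeta_j|)$, its derivatives of any order $N$ are bounded by $C_Nn^A$, uniformly in $\xi$.

Approximate $F$ by its Taylor polynomial on the ball of radius $1/L$ about $(1,0)$. Take the inner product with a unit vector in the direction of $F(1,0)$, and use equivalence of norms on polynomials of degree below $N$. This gives

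$$\alpha(\xi)^2\le C_NL^{d+1}\iint\alpha(t\xi+y)^2dy\,dt+C_Nn^{2A}L^{-2N}.$$

Choose $N$ so that the last term is $o(L^{-2d-2})$.

Let $\mathcal T(\xi)=[\tfrac12,\tfrac32]\xi+\mathbb B_1$. For each $\zeta$, the set of $t\in[\tfrac12,\tfrac32]$ with $|\zeta-t\xi|\le1$ has length at most $3/(1+|\xi|)$. Consequently,

$$\int_{\mathcal T(\xi)}\alpha^2\ge cL^{-3d-3}(1+|\xi|)\qquad\text{for all }\xi\in\mathcal E. \tag{A.14}$$

Choose a maximal family of points $\xi^{(i)}\in\mathcal E$ whose tubes $\mathcal T(\xi^{(i)})$ are disjoint. By (A.14) it is finite, and $\sum_i(1+|\xi^{(i)}|)\le CL^{3d+3}n\rho$. The tube of any $\xi\in\mathcal E$ meets one of these tubes, which implies $\xi\in[0,3]\xi^{(i)}+\mathbb B_4$. Therefore the star set

$$\Omega=\mathbb B_4\cup\bigcup_i\big([-3,3]\xi^{(i)}+\mathbb B_4\big)$$

contains $\mathcal E$. Since $n\rho\ge c$, it satisfies $V(\Omega)\le CL^{3d+3}n\rho$.

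*Step 2: energy outside $\Omega$.* Put $\Omega_r=\Omega+\mathbb B_{(J-r)L}$ and $\ell_r=\|\mathcal F(\psi_rg)\|_{L^2(\Omega_r^c)}$. For $r<J$, the tails of $\mathcal K$ give

$$\psi_rg=\psi_rf\,(m-\mathcal Ag)+\psi_rf\,\mathcal A(\psi_{r+1}g)+\text{a negligible term}.$$

The first term has $L^2$ norm at most $C\sqrt\rho$, by (A.12). The Fourier transform of the second, at $\zeta$, is

$$(2\pi)^{-d}\int b_r(\zeta-\xi,\xi)\,\mathcal F(\psi_{r+1}g)(\xi)\,d\xi,$$

where $b_r(\cdot,\xi)=\mathcal F\{\psi_rfa(\cdot,\xi)\}$. The Cauchy–Schwarz inequality, and integration by parts with Lemma 2(a), give for every $N$

$$|b_r(y,\xi)|\le\min\{C\alpha(\xi),\ C_Nn^A|y|^{-N}\}.$$

By Young's inequality, the part of the integral with $|\zeta-\xi|>L$ is negligible in $L^2$. If $\zeta\notin\Omega_r$ and $|\zeta-\xi|\le L$, then $\xi\notin\Omega_{r+1}$. In particular $\xi\notin\mathcal E$, so $|b_r|\le CL^{-d-1}$. A second application of Young's inequality gives

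$$\ell_r\le C\sqrt\rho+CL^{-1}\ell_{r+1}.$$

Since $\ell_J\le C$ and $L^{-J}\le1/n$, iteration yields $\ell_0\le C\sqrt\rho$. By (A.1), $V(\Omega_0)\le CL^dV(\Omega)$. Hence $\mathcal S_n(\psi_0g)\le CL^{4d+3}\rho$.

Finally, $\chi_0m=(\chi_0/f)\psi_0g$, so (A.2) gives $\mathcal S_n(\chi_0m)\le CL^{5d+3}\rho$. Take $(5d+3)\kappa\le\varepsilon$. ∎

### A.6. Proof of Theorem 2

We summarize the bandwidth matrices by a robust scatter matrix of the kind studied by Kent and Tyler (1991). Minimize

$$\sum_j\lambda_j\log(1+\operatorname{tr}G^{-1}H_j)+\frac1{4d}\log\det G$$

over positive definite $G$. The first term is nonnegative and is at least $\log\|G^{-1}\|$ minus a constant. The criterion therefore diverges when an eigenvalue of $G$ tends to zero or infinity, and a minimizer exists. With $s_j=\operatorname{tr}G^{-1}H_j$, the first-order condition gives

$$\sum_j\frac{\lambda_jH_j}{1+s_j}=\frac G{4d},\qquad\text{and hence}\qquad\sum_j\frac{\lambda_js_j}{1+s_j}=\frac14 .$$

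Thus $\|G\|\le4d(\log n)^{-2}$. Since $H_j\le s_jG$, the indices with $H_j\le G$ carry weight at least $1/2$. If $\xi'G\xi\le1$, then $\xi'H_j\xi/(1+s_j)\le\min(1,\xi'H_j\xi)$. By monotonicity along rays, it follows for all $\xi$ that

$$\sum_j\lambda_j\min(1,\xi'H_j\xi)\ge\frac1{4d}\min(1,\xi'G\xi). \tag{A.15}$$

By Lemma 2, $\mathcal K$ does not depend on $x$. Put $\Phi(\xi)=f\int\mathcal K(u)\cos(\xi'u)\,du$, so that $\Phi(0)=1+O(1/n)$. Lemma 2(a) implies $\int|fq_j-k|(1+|t|^2)\,dt=o(1)$ uniformly in $j$. As the weights are nonnegative,

$$\Phi(0)-\Phi(\xi)\ge c\sum_j\lambda_j\min(1,\xi'H_j\xi),\qquad\Phi(\xi)\ge\sum_j\lambda_je^{-\xi'H_j\xi/2}-o(1).$$

In particular, $\Phi\ge1/4$ on the ellipsoid $\xi'G\xi\le1$, whose volume is $cv_G$.

Let $m_0=\chi_1m$. The function $\mathcal Ag-m_0$ is negligible in $L^2$ outside a neighborhood of $\mathcal C$ on which $w$ is bounded below. Plancherel's identity, (A.12) and (A.15) therefore give

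$$\int\min(1,\xi'G\xi)^2|\mathcal Fm_0|^2d\xi+\frac{v_G}n\le C\,\mathrm{WIMSE}(\lambda). \tag{A.16}$$

Obtain $H$ from $G$ by capping its eigenvalues at $(\log n)^{-2}$. Then $G/(4d)\le H\le G$. Some $H_j$ satisfies $H_j\le G$, and comparison of ordered eigenvalues gives $\det H\ge\det H_j$. Thus $H\in\mathcal H_n$. By (A.4), the local constant estimator with this bandwidth has WIMSE at most

$$C\|K_H*m_0-m_0\|_{L^2}^2+Cv_H/n.$$

This is bounded by a constant times the left side of (A.16). ∎

### A.7. Proof of Theorem 3

Round the weights and matrices in A.3 to multiples of $n^{-8}$, adjusting one weight to keep the sum equal to one. Since $H_j\ge n^{-3}I$, each rounded matrix lies between $(1-Cn^{-5})H_j$ and $(1+Cn^{-5})H_j$. Hence $\varphi$ changes by $O(n^{-4})$, uniformly over $Q\ge0$. The argument in A.3 applies unchanged and gives $\lambda^\circ\in\Gamma_n$ satisfying the bound in Theorem 1(a).

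Condition on the first $n$ observations. For $\lambda\in\Gamma_n$, put $h=\bar m_\lambda-m$ and $\ell(\lambda)=\int h^2wf$. The validation variables

$$Z_i=\{h(x_i)^2-2e_ih(x_i)\}w(x_i)$$

have mean $\ell(\lambda)$. Since $|h|\le2\log n$, Assumption 1 gives $\mathrm E|Z_i|^p\le p!\,(C\log^2n)^{p-1}\ell(\lambda)$ for integers $p\ge2$. By Bernstein's inequality, their average satisfies

$$|\bar Z(\lambda)-\ell(\lambda)|\le\ell(\lambda)/2+Ct\log^2n/n$$

with probability at least $1-2e^{-t}$.

The set $\Gamma_n$ has at most $n^{CM}$ members with $M$ terms. A union bound shows that, with probability at least $1-2e^{-t}$, all $\lambda\in\Gamma_n$ satisfy

$$|\bar Z(\lambda)-\ell(\lambda)|\le\frac{\ell(\lambda)}2+\frac{M(\lambda)\log^4n}n+\frac{Ct\log^2n}n.$$

The choice $\hat\lambda$ minimizes $\bar Z(\lambda)+M(\lambda)\log^4n/n$. On this event, therefore,

$$\ell(\hat\lambda)\le3\ell(\lambda^\circ)+4M(\lambda^\circ)\log^4n/n+Ct\log^2n/n.$$

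Integrate this tail bound and take expectations over the first sample. Clipping cannot increase the error once $\log n\ge B$, and $f$ is bounded above and below on $\mathcal W$. The bound for $\lambda^\circ$, applied with $\varepsilon/2$, completes the proof. ∎

### A.8. Proof of Corollary 1

By Theorem 3, it suffices to show that $\mathcal S_n(\chi_1m)=O(n^{-\gamma+\varepsilon})$ for every $\varepsilon>0$.

If $\Theta$ has orthonormal rows, then

$$\mathcal F\{\chi_1h(\Theta\,\cdot)\}(\xi)=c\int\mathcal F\chi_1(\xi-\Theta't)\,\mathcal Fh(t)\,dt.$$

Use $1+|\xi|\le(1+|t|)(1+|\xi-\Theta't|)$, the rapid decay of $\mathcal F\chi_1$, and Young's inequality along the row space of $\Theta$. For every $N$ this gives

$$\int(1+|\xi|)^{2\beta}(1+|\xi-\Theta'\Theta\xi|)^{2N}\,|\mathcal F\{\chi_1h(\Theta\,\cdot)\}|^2d\xi\le C_N\|h\|_\beta^2. \tag{A.17}$$

(a) Take the union over $r$ of the star sets $\{|\Theta_r\xi|\le R_r,\ |\xi-\Theta_r'\Theta_r\xi|\le L\}$. By (A.17), its cost in (3) is at most $C\sum_r(R_r^{-2\beta_r}+L^dR_r^{d_r}/n)$. Choose $R_r=n^{1/(2\beta_r+d_r)}$.

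(b) Keep the ball $\mathbb B_{R_0}$, where $R_0=n^{1/(2\beta+2d-1)}$. For each $R=2^iR_0\le n$, divide the shell $R\le|\xi|<2R$ into cells by direction, using the Voronoi partition of a maximal $1/R$-separated subset of the sphere. There are $O(R^{d-1})$ cells. Each lies in a star set with $V\le CR$, and only $O(L^{d-1})$ of them come within distance $L$ of a given line through the origin.

Let $a_{\mathcal T}$ be the $L^2$ norm of $\mathcal F(\chi_1m)$ on a cell $\mathcal T$. Apply (A.17) to each ridge function, and then Minkowski's inequality to the mixture. This gives $\sum_{\mathcal T}a_{\mathcal T}\le CL^dR^{-\beta}$ in each shell. Keep the star sets of the cells with $a_{\mathcal T}^2\ge R/n$. The cost of the shell is at most

$$C\sum_{\mathcal T}\min(a_{\mathcal T}^2,R/n)\le C\sqrt{R/n}\sum_{\mathcal T}a_{\mathcal T}\le CL^dR^{1/2-\beta}n^{-1/2}.$$

Frequencies beyond $n$ cost $O(n^{-2\beta})=O(1/n)$. The total is at most

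$$CR_0^d/n+CL^d(\log n)R_0^{1/2-\beta}n^{-1/2}\le CL^d(\log n)\,n^{-\gamma}.$$

(c) The star set $\{\prod_l(1+|\xi_l|)\le R\}$ has $V\le CR(1+\log R)^{d-1}$ and discards energy at most $BR^{-2\beta}$. Take $R=n^{1/(2\beta+1)}$. ∎

### A.9. Proof of Corollary 2

(a) Rotate so that the cube is parallel to the axes, and let $a$ be half its side. Then $|\mathcal Fm(\xi)|=\prod_l|2\sin(a\xi_l)/\xi_l|$. The integral in Corollary 1(c) is finite for every $\beta<1/2$, so $\mathcal S_n(m)\le n^{-1/2+o(1)}$.

For each $l$ and $R\ge1$, the region

$$\{|\xi_l|>R,\ |\xi_p|\le1/a\text{ for }p\ne l\} \tag{A.18}$$

carries energy at least $c/R$. By (A.1), every star set lies in $\mathbb B_{CV(\Omega)}$. Hence $\mathcal S_n(m)\ge\inf_V(c/V+V/n)\ge cn^{-1/2}$, and (4) gives the rate for signed weights.

For nonnegative weights, use (A.16) and choose $l$ with $G_{ll}\ge\|G\|/d$. Then $\xi'G\xi\ge1$ on the region (A.18) with $R=C\|G\|^{-1/2}$. The left side of (A.16) is therefore at least

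$$c\|G\|^{1/2}+\|G\|^{-d/2}/n\ge cn^{-1/(d+1)}.$$

(b) For a ball of radius $a$, the Bessel expansion gives

$$|\mathcal Fm(\xi)|=c|\xi|^{-(d+1)/2}\big|\cos\{a|\xi|-(d+1)\pi/4\}+O(|\xi|^{-1})\big|.$$

Thus the energy outside $\mathbb B_R$ is of exact order $1/R$ for large $R$. A set of measure at most $V$ captures at most $CVR^{-d-1}$ of this energy. Taking $R^d$ to be a large multiple of $V$ shows that every star set discards at least $cV(\Omega)^{-1/d}$, and balls attain this order. Hence $\mathcal S_n(m)\asymp n^{-1/(d+1)}$, and (4) applies. ∎
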